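# Optimal Generalization Bounds for Predict-then-Optimize over Curved Feasible Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predict-then-optimize, a model predicts the cost vector of an optimization problem and is judged by the Smart Predict-then-Optimize (SPO) loss of the resulting decision. For linear models with $p$ features, $d$ decision variables and $n$ samples, El Balghiti, Elmachtoub, Grigas and Tewari proved a generalization bound of $\tilde O(d\sqrt{p/n})$ for convex feasible regions, and a margin-based bound for strongly convex ones. We study how far these bounds can be improved when the region is curved.

We first prove a minimax lower bound for every convex body, in terms of the type and cotype constants of its width norm. We then match it for all zonoids, and determine the optimal rate for every $\ell_q$ ball with $q>1$, up to logarithms when $q<2$. Ellipsoids need $\Theta(p/\varepsilon^2)$ samples in every dimension, with no margin or norm constraint. The strongly convex $\ell_q$ balls, $1<q<2$, need $\tilde\Theta(\min\{p\,d^{1-2/r},p^{r/2}\}/\varepsilon^2)$ samples, where $r=q/(q-1)$. Finally, we construct smooth bodies arbitrarily close to the Euclidean ball that need order $dp/\varepsilon^2$ samples. The same construction shows that the margin-based bound for ridge-constrained models is simultaneously optimal in the dimension, the margin, the norm constraint and the strength parameter.

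## 1. Introduction

Many decisions are made by optimizing a forecast under a budget. An investor, for instance, predicts asset returns from market features and then chooses the best position within a risk limit. A variance limit makes the feasible region an ellipsoid, and other limits give other convex bodies. The forecast matters only through the position it induces, which is what the SPO loss of Elmachtoub and Grigas (2022) measures. We ask how the amount of data needed to learn a good forecast depends on the shape of the feasible region.

Specifically, we consider a linear objective over a convex body $S\subset\mathbb R^d$ and linear predictors $x\mapsto Bx$ of $p$ features. El Balghiti et al. (2019), henceforth EEGT, give two bounds in this setting. Their Corollary 3 discretizes $S$ and gives $\tilde O(d\sqrt{p/n})$, regardless of shape. Their Theorem 4 applies under a strength property, which strongly convex sets satisfy. It requires a margin, and for ridge-constrained predictors it retains a factor $\sqrt d$. They do not address whether either dependence on $d$ is necessary.

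Our first result is a lower bound for every feasible region and every learning method (Theorem 1). It implies that, for $p\ge d$ and $n\ge dp$, the excess risk is at least of order $\sqrt{Dp/n}$, where $D$ is the Banach–Mazur distance from $S-S$ to the Euclidean ball. A dimension-free $\sqrt{p/n}$ bound is therefore possible only when $S-S$ is within a constant factor of an ellipsoid. We match Theorem 1 for all zonoids, a class that contains ellipsoids and boxes (Theorem 2). For the $\ell_q$ ball with dual exponent $r$, we show that the optimal rate is

$$
d_q^{\,|1/2-1/q|}\sqrt{\frac pn},\qquad
d_q:=\begin{cases}\min\{d,\;n/p\},&2\le q\le\infty,\\ \min\{d,\;p^{r/2}\},&1<q<2,\end{cases}\tag{1}
$$

whenever this is at most one, up to logarithms in the second case (Theorem 3). For example, the $\ell_{4/3}$ ball needs $\tilde\Theta(\min\{p\sqrt d,p^2\}/\varepsilon^2)$ samples, where the earlier bound gives $\tilde O(d^2p/\varepsilon^2)$. In high dimension the dependence on $d$ disappears, but the dependence on $p$ becomes superlinear.

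These gains do not follow from curvature alone. Strong convexity always improves the general bound to $\tilde O(\sqrt{dp/n})$ (Theorem 4), and this rate is attained by smooth bodies whose radii of curvature are all arbitrarily close to one (Theorem 5). Flattening such a body shows that the ridge-constrained margin bound of EEGT cannot be improved by more than a constant (Theorem 6).

### 1.1. Relation to Previous Work

The closest lower bound is Theorem 3 of Hu, Kallus and Mao (2022). For a polytope and a policy class of Natarajan dimension $\eta$, it gives order $\sqrt{\eta/n}$ times the least distance from a vertex to the convex hull of the others. That distance tends to zero as a polytope approaches a smooth body. The same authors remove the factor $\sqrt{\log n}$ from the polyhedral bound of EEGT.

For strongly convex level sets, Liu and Grigas (2021) and Wan and Liu (2026) control decision error through the excess risk of a surrogate loss. Here the benchmark is the best linear predictor, and no model is assumed correct. Without features, the role of type constants and $\ell_q$ geometry in stochastic optimization is classical (Nemirovski and Yudin 1983, Sridharan 2012). Yang and Yuan (2026) study local minimax risk in that setting.

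The exponents in (1) for $q<2$ also occur in sketching. The quantity $d^{1-2/r}$ governs frequency moment estimation (Bar-Yossef et al. 2004, Indyk and Woodruff 2005), and $p^{r/2}$ governs subspace sketches (Li, Wang and Woodruff 2021). Those results concern the memory needed to estimate a norm. We need uniform convergence of its gradient at rate $n^{-1/2}$. Our proof borrows max-stable rescaling (Andoni 2017, Jayaram and Woodruff 2018), and uses Lewis weights as Li, Wang and Woodruff do. Lemma 4 is a scale-invariant analogue of covering bounds such as those of Zhang (2002).

The construction in Lemma 2 is the outer-product memory of Hopfield (1982). For the Euclidean ball, identity (5) is familiar from one-bit compressed sensing (Plan and Vershynin 2013). Theorem 5 adapts the codebook constructions of Daniely and Granot (2022) and Magen and Shamir (2023) for Lipschitz functions of vector-valued predictors. Our function must also arise from the gradient of a support function with prescribed curvature.

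## 2. Predict-then-Optimize Framework

Let $S\subset\mathbb R^d$ be compact and convex with nonempty interior. Fix an oracle $w^*(z)\in\arg\min_{w\in S}z^Tw$. The SPO loss of a prediction $\hat c$ under a realized cost $c$ is

$$\ell(\hat c,c):=c^Tw^*(\hat c)-c^Tw^*(c).$$

It lies between $0$ and the width

$$\omega(c):=\max_{w\in S}c^Tw-\min_{w\in S}c^Tw,$$

which is a norm on $\mathbb R^d$. A distribution $\mathcal D$ of $(x,c)\in\mathbb R^p\times\mathbb R^d$ is *admissible* if $\omega(c)\le1$ almost surely.

A policy $\pi:\mathbb R^p\to S$ has risk $R(\pi):=\mathbb E[c^T\pi(x)-c^Tw^*(c)]$. For $B\in\mathbb R^{d\times p}$, we write $R(B)$ for the risk of $x\mapsto w^*(Bx)$, and $\hat R(B)$ for its empirical risk on $n$ independent samples.

Our lower bounds hold for every oracle. In the upper bounds, the oracle returns the centroid of the optimal face. For a strictly convex body this only specifies $w^*(0)$. Some convention is needed in general: on a square, breaking the tie at $\hat c=(t,0)$ by the sign of $\sin t$ gives a class of infinite VC dimension.

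**Example 1 (Zonoids).** A zonoid is a translate of a body with support function $\int|u^Tz|\,\lambda(du)$, for a measure $\lambda$ with finite first moment. Boxes, ellipsoids and the permutahedron used in ranking are zonoids.

**Example 2 (Strongly convex sets).** The set $S$ is $\mu$-strongly convex if, for all $w_1,w_2\in S$ and $t\in[0,1]$, it contains the Euclidean ball with center $tw_1+(1-t)w_2$ and radius $\frac\mu2t(1-t)\|w_1-w_2\|_2^2$. A ball of radius $1/\mu$ has this property, as does any intersection of such balls.

**Example 3 (Norm balls).** Let $\mathbb B_q$ be the unit $\ell_q$ ball and $1/q+1/r=1$, so that $\omega=2\|\cdot\|_r$. For $1<q\le2$ it is strongly convex. For $2\le q<\infty$ it is a zonoid, because $\|z\|_r$ is proportional to $\mathbb E|U^Tz|$ when $U$ has i.i.d. symmetric $r$-stable coordinates. This includes the balls that EEGT give as examples failing the strength property.

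### 2.1. Other Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $q$ allows dependence on $q$. The variables $\sigma_i$ are independent uniform signs, and the $g_i$ are independent standard Gaussians. A random vector is *sign-invariant* if changing the signs of any of its coordinates preserves its law. We use the Khintchine–Kahane inequalities and the contraction principle as in Ledoux and Talagrand (1991).

### 2.2. Rademacher Complexity and Minimax Risk

The Rademacher complexity of linear predictors under the SPO loss is

$$\mathfrak R_n(\mathcal D):=\mathbb E\sup_B\frac1n\sum_{i=1}^n\sigma_i\,c_i^Tw^*(Bx_i).$$

The term $c_i^Tw^*(c_i)$ is omitted because its contribution has mean zero. With suprema over admissible distributions, define

$$\mathfrak R_n(S,p):=\sup_{\mathcal D}\mathfrak R_n(\mathcal D),\qquad
\mathcal E_n(S,p):=\inf_{\hat\pi}\sup_{\mathcal D}\Big[\mathbb ER(\hat\pi)-\inf_BR(B)\Big].$$

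The learner $\hat\pi$ may be randomized and may output any policy. Empirical risk minimization and symmetrization give

$$\mathcal E_n(S,p)\le\sup_{\mathcal D}\mathbb E\sup_B\,[R(B)-\hat R(B)]\le2\,\mathfrak R_n(S,p).\tag{2}$$

By McDiarmid's inequality, the supremum over $B$ is within $\sqrt{\log(2/\delta)/(2n)}$ of its mean with probability $1-\delta$. Thus upper bounds on $\mathfrak R_n$ are generalization bounds, and lower bounds on $\mathcal E_n$ limit every distribution-free generalization bound.

We use two standard entropy estimates. If $\mathcal F\subset\mathbb R^n$ lies in the ball of radius $b$ for the norm $\|\cdot\|_2/\sqrt n$ and has covering numbers $\mathcal N(t)$, then Dudley's bound states that, for $0\le\delta\le b$,

$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if_i\lesssim\delta+\frac1{\sqrt n}\int_\delta^b\sqrt{\log\mathcal N(t)}\,dt.\tag{3}$$

Haussler's (1995) bound concerns a class of VC dimension $v\ge1$ and any probability measure. Every subfamily whose pairwise symmetric differences have probability above $t\in(0,1]$ has at most $(C/t)^v$ members.

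Our lower bounds use the following form of Assouad's method. Fix $\xi_1,\dots,\xi_m\in\mathbb R^p$, not necessarily distinct, vectors $v_i$ with $\omega(v_i)\le1$, and $\epsilon\in(0,1]$. For $s\in\{\pm1\}^m$, let $\mathcal D_s$ be the law of $(\xi_I,\zeta v_I)$, where $I$ is uniform on $[m]$ and $\zeta$ is a sign with $\mathbb E[\zeta\mid I]=\epsilon s_I$. Write $R_s$ for the risk under $\mathcal D_s$, and draw $s$ uniformly.

**Lemma 1.** *Suppose that matrices $B_s$ and a number $\Delta\in(0,1]$ satisfy*
$$\frac1m\sum_i\mathbb E\big[s_iv_i^Tw^*(B_s\xi_i)\big]\le-\Delta.$$

*(a) There is a sign-invariant vector $\hat s$, with $\mathbb E\hat s_i^2\le2\epsilon^2n/m$ for all $i$, such that every learner satisfies*
$$\mathbb E[R_s(\hat\pi)-R_s(B_s)]\ge\epsilon\Delta-\frac{\epsilon}{2m}\sum_{\xi}\mathbb E\,\omega\Big(\sum_{i:\,\xi_i=\xi}\hat s_iv_i\Big).$$
*The outer sum is over distinct feature vectors.*

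*(b) For $\epsilon=\frac\Delta2\min\{1,\sqrt{m/n}\}$, the right side is at least $\frac{\Delta^2}{4}\min\{1,\sqrt{m/n}\}$.*

The proof is in Appendix A.

## 3. Lower Bounds Based on Type and Cotype

In this section we show that any substantial departure of $\omega$ from a Euclidean norm makes learning harder. Two classical constants measure this departure.

**Definition 1 (Type and cotype).** The Gaussian type 2 and cotype 2 constants $T(S)$ and $Q(S)$ are the smallest numbers such that, for all finite sequences $(y_j)$,

$$\frac1{Q(S)^2}\sum_j\omega(y_j)^2\le\mathbb E\,\omega\Big(\sum_jg_jy_j\Big)^2\le T(S)^2\sum_j\omega(y_j)^2.$$

Let $D(S)$ be the least $D$ such that $E\subseteq S-S\subseteq D\cdot E$ for some centered ellipsoid $E$. John's theorem gives $1\le T(S),Q(S)\le\sqrt d$, and Kwapień's (1972) theorem gives $D(S)\lesssim T(S)Q(S)$.

**Theorem 1.** *For every convex body $S\subset\mathbb R^d$, every $p\ge d$ and every $n\ge dp$,*
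$$\mathcal E_n(S,p)\gtrsim\max\{T(S),Q(S)\}\sqrt{\frac pn}\gtrsim\sqrt{\frac{D(S)\,p}{n}}.$$

The two constants correspond to different obstructions. When $Q(S)$ is large, random sums of cost vectors can be unusually short. One matrix can then store many more than $p$ decisions with little interference.

**Lemma 2.** *Suppose that $\omega(u_1)=\dots=\omega(u_N)=1$ and $\mathbb E\,\omega(\sum_jg_ju_j)\le W$. If $p\ge32W^2$, then*
$$\mathcal E_n(S,p)\gtrsim\min\Big\{1,\frac1W\sqrt{\frac{Np}{n}}\Big\}.$$

*Proof.* Let $k=\lceil32W^2\rceil\le p$. Since $W\ge\mathbb E|g_1|$, we have $k\lesssim W^2$. Choose $\lfloor p/k\rfloor$ disjoint blocks of $k$ feature coordinates. In block $l$, draw independent uniform unit vectors $\xi_{l1},\dots,\xi_{lN}$. Set $v_{lj}=u_j$ and
$$B_s=\sum_{l,j}s_{lj}\,u_j\xi_{lj}^T.$$
Then $B_s\xi_{lj}=s_{lj}u_j+Z_{lj}$, where
$$Z_{lj}=\sum_{j'\ne j}s_{lj'}(\xi_{lj'}^T\xi_{lj})\,u_{j'}.$$

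Condition on $s$ and $\xi_{lj}$. Multiplying each other $\xi_{lj'}$ by an independent $\chi_k$ variable turns the coefficients of $Z_{lj}$ into independent standard Gaussians. A $\chi_k$ variable has mean at least $\sqrt{k/2}$, so Jensen's inequality gives
$$\mathbb E\,\omega(Z_{lj})\le W\sqrt{2/k}\le\tfrac14.$$

For any $u$ and $z$, optimality of $w^*(z)$ implies
$$u^T\big(w^*(z)-w^*(u)\big)\le(u-z)^T\big(w^*(z)-w^*(u)\big)\le\omega(u-z).$$
Apply this with $u=s_{lj}u_j$ and $z=B_s\xi_{lj}$. The mean of $u^Tw^*(u)$ is $-\omega(u_j)/2=-1/2$. Hence
$$\mathbb E\big[s_{lj}u_j^Tw^*(B_s\xi_{lj})\big]\le-\tfrac14.$$
Some fixed choice of the features therefore satisfies the hypothesis of Lemma 1 with $\Delta=1/4$. Part (b), with $m=N\lfloor p/k\rfloor\gtrsim Np/W^2$, completes the proof. ∎

When $T(S)$ is large, random sums can instead be unusually long, and it is hard to optimize even one unknown mean cost. The features allow $p$ independent copies of that problem.

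**Lemma 3.** *Let $\omega(u_1)=\dots=\omega(u_N)=1$, $A>0$ and $\theta\in(0,1]$. Suppose that*
$$\mathbb E\,\omega\Big(\sum_j\sigma_ju_j\Big)\ge\theta A\qquad\text{and}\qquad\mathbb E\,\omega\Big(\sum_j\eta_ju_j\Big)\le A\max_j(\mathbb E\eta_j^2)^{1/2}$$
*for every sign-invariant $\eta$. If $n\ge Np/2$, then $\mathcal E_n(S,p)\gtrsim\theta^2A\sqrt{p/(Nn)}$.*

Appendix B proves Lemma 3, and obtains Theorem 1 by applying the two lemmas to nearly extremal sequences in Definition 1.

## 4. Margin-free Generalization Bounds

We now match these lower bounds. The oracle is discontinuous at zero, and without a margin the predictions may be arbitrarily close to zero. We therefore write the oracle as an average of simpler scale-invariant rules, and bound the complexity of those rules.

### 4.1. Zonoids

For a zonoid, having $p$ features costs no more than dividing the sample size by $p$.

**Theorem 2.** *Let $S$ be a zonoid, $n\ge p$ and $k=\lfloor n/p\rfloor$. Every admissible distribution satisfies*
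$$\mathfrak R_n(\mathcal D)\lesssim\mathbb E\,\omega\Big(\frac1k\sum_{i=1}^k\sigma_ic_i\Big)\lesssim T(S)\sqrt{\frac pn}.\tag{4}$$
*Consequently, $\mathcal E_n(S,p)\asymp\mathfrak R_n(S,p)\asymp T(S)\sqrt{p/n}$ whenever $p\ge d$ and $n\ge dp$.*

*Proof.* Translate $S$ so that its support function is $\int|u^Tz|\,\lambda(du)$. The support function of the face exposed by $z$ is the directional derivative
$$v\mapsto\int\operatorname{sgn}(u^Tz)\,u^Tv\,\lambda(du)+\int_{u^Tz=0}|u^Tv|\,\lambda(du),$$
where $\operatorname{sgn}(0)=0$. The second term is even, so the face is centrally symmetric, and
$$w^*(z)=-\int u\operatorname{sgn}(u^Tz)\,\lambda(du).\tag{5}$$
Writing $b=-B^Tu$ and moving the supremum inside the integral gives
$$\mathfrak R_n(\mathcal D)\le\frac1n\int\mathbb E\sup_{b\in\mathbb R^p}\sum_{i=1}^n\sigma_i(u^Tc_i)\operatorname{sgn}(b^Tx_i)\,\lambda(du).\tag{6}$$

Fix $u$. Put $a_i=u^Tc_i$ and $M=\mathbb E(\sum_{i\le k}a_i^2)^{1/2}$. We claim that the integrand in (6) is $O(pM)$. We may assume $M>0$, and we split the weights at $t=4M$.

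By Markov's inequality, $\max_{i\le k}|a_i|\le t$ with probability at least $3/4$. Considering the disjoint events on which exactly one of these weights exceeds $t$, we obtain
$$\tfrac34\,k\,\mathbb E\big[|a_1|\mathbf 1\{|a_1|>t\}\big]\le\mathbb E\max_{i\le k}|a_i|\le M.$$
Since $n\le2kp$, the large weights contribute $O(pM)$.

Let $X=\sum_{i\le k}a_i^2\mathbf 1\{|a_i|\le t\}$, so that $\mathbb EX^2\le(\mathbb EX)^2+t^2\mathbb EX$. If $\mathbb EX\ge t^2$, Hölder's inequality would give
$$M^2\ge(\mathbb E\sqrt X)^2\ge\frac{(\mathbb EX)^3}{\mathbb EX^2}\ge\frac{t^2}2=8M^2,$$
which is impossible. Thus $\mathbb EX\le16M^2$.

For any fixed weights $a'$ and fixed features, (3) and Haussler's bound, applied to the measure proportional to $(a_i')^2$, give
$$\mathbb E_\sigma\sup_b\sum_i\sigma_ia_i'\operatorname{sgn}(b^Tx_i)\lesssim\sqrt p\,\|a'\|_2.$$
The small weights therefore contribute $O(\sqrt{p\,(n/k)\,\mathbb EX})=O(pM)$. This proves the claim.

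Khintchine's inequality gives $M\lesssim\mathbb E|u^T\sum_{i\le k}\sigma_ic_i|$. Integrating over $u$ and using $p/n\le1/k$ proves the first inequality in (4). The second follows from Definition 1, since Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. Theorem 1 and (2) give the last assertion. ∎

### 4.2. Norm Balls

**Theorem 3.** *Let $d,p\ge1$ and $n\ge\max\{p,2\}$. With $d_q$ as in (1), put*
$$\varepsilon_q:=\min\Big\{1,\;d_q^{\,|1/2-1/q|}\sqrt{p/n}\Big\}.$$

*(a) For $2\le q\le\infty$, we have $\mathcal E_n(\mathbb B_q,p)\asymp\mathfrak R_n(\mathbb B_q,p)\asymp\varepsilon_q$.*

*(b) For $1<q<2$, we have*
$$\varepsilon_q\lesssim_q\mathcal E_n(\mathbb B_q,p)\le2\,\mathfrak R_n(\mathbb B_q,p)\lesssim_q\varepsilon_q\log^4n.$$

The problem is affinely invariant, so part (a) gives the rate $\sqrt{p/n}$ for every ellipsoid. Once $d\ge p^{r/2}$, part (b) does not depend on $d$, even through a logarithm.

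The proof is in Appendix C. Its main step is the upper bound in (b), where (5) is unavailable. We rescale the coordinates by a Poisson process, so that the oracle is exactly proportional to the mean of a rule that reads only the largest rescaled coordinates. For a given $B$, only about $d_q$ coordinates can be large. About $d_q^{1-2/r}$ linear measurements suffice to estimate them, and each measurement of $Bx$ has $p$ parameters.

## 5. Applications to Strongly Convex Sets

### 5.1. The Worst-Case Rate without a Margin

Strong convexity saves a factor $\sqrt d$ over the general bound of EEGT, even without a margin.

**Theorem 4.** *If $S$ is $\mu$-strongly convex, $\mathcal D$ is admissible and $\|c\|_2\le\rho$ almost surely, then*
$$\mathfrak R_n(\mathcal D)\lesssim\sqrt{\frac{dp\,\log(2+\rho/\mu)}{n}}.$$

The proof is in Appendix D. The Euclidean ball saves a second factor $\sqrt d$. We next show that an arbitrarily small smooth perturbation can destroy that second saving.

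**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For $d\ge C_0$ and $\kappa\in(0,1/2]$, there is a smooth, $\frac12$-strongly convex body $S$ with*
$$(1-\kappa)\mathbb B_2\subseteq S\subseteq(1+\kappa)\mathbb B_2$$
*and all principal radii of curvature in $[1-\kappa,1+\kappa]$, such that for all $p\ge C_0\log d$ and all $n$,*
$$\kappa^2\min\{1,\sqrt{dp/n}\}\lesssim\mathcal E_n(S,p)\lesssim\min\{1,\sqrt{dp/n}\}.$$

*Proof.* We first construct the body and then the hard distributions.

*The body.* The space $\mathbb R^k$ contains at least $e^{k/8}$ unit vectors at mutual distance at least one. To see this, choose points of $\{\pm k^{-1/2}\}^k$ greedily at Hamming distance at least $k/4$. By Hoeffding's inequality, each choice excludes at most an $e^{-k/8}$ fraction of the cube.

Put $N=\lfloor d/20\rfloor$, $k'=\lceil8\log N\rceil$ and $k=d-k'-2$. For large $d$ we have $k\ge d/2$. We can therefore choose two such separated families, $u_s\in\mathbb R^k$ for $s\in\{\pm1\}^N$, and $y_j\in\mathbb R^{k'}$ for $j\in[N]$. The unit vectors
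$$z_{sj}:=(u_s,\,y_j,\,1,\,0)/\sqrt3\in\mathbb R^d$$
are at mutual distance at least $1/\sqrt3$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.98]$ and has $\chi(1)=1$. Define $f(0)=0$ and
$$f(z):=(e_d^Tz)\sum_{s,j}s_j\,\chi\big(z^Tz_{sj}/\|z\|_2\big).$$
On the unit sphere, the summands are supported in disjoint caps of Euclidean radius $0.2$. Hence $|f(z)|\le\|z\|_2$. By the chain rule, the Hessian of each summand, and so of $f$, has operator norm at most an absolute constant $C_1\ge1$ at unit vectors. Since $e_d^Tz_{sj}=0$, we also have $\nabla f(z_{sj})=s_je_d$.

Let $\eta=\kappa/C_1$ and $h(z)=\|z\|_2+\eta f(z)$. This function is positively homogeneous of degree one. At a unit vector $z$, its Hessian annihilates $z$ and has eigenvalues in $[1-\kappa,1+\kappa]$ on $z^\perp$. Thus $h$ is the support function of a smooth body $S$ with the stated inclusions and radii of curvature.

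Likewise, $2\|z\|_2-h(z)$ is the support function of a body $S'$, and $S+S'=2\mathbb B_2$. It follows that $S=\bigcap_{w\in S'}(2\mathbb B_2-w)$, which is $\frac12$-strongly convex. Finally, $w^*(-z)=\nabla h(z)$, so
$$e_d^Tw^*(-z_{sj})=\eta s_j.\tag{7}$$

*The distributions.* Let $b=p-k'-1$, which is at least $p/2$ when $C_0$ is large. For $l\in[b]$ and $j\in[N]$, set
$$\xi_{lj}=(e_l,\,y_j,\,1)/\sqrt3,\qquad v_{lj}=-e_d/3.$$
Then $\|\xi_{lj}\|_2=1$ and $\omega(v_{lj})\le1$. For $s=(s^1,\dots,s^b)\in(\{\pm1\}^N)^b$, define the linear map
$$B_s(x',x'',t):=-\Big(\sum_{l}x'_l\,u_{s^l},\;x'',\;t,\;0\Big).$$
We have $B_s\xi_{lj}=-z_{s^lj}$. By (7), Lemma 1(b) applies with $\Delta=\eta/3$ and $m=bN\gtrsim dp$. This gives the lower bound.

Since $\omega(c)\ge\|c\|_2$, the upper bound follows from Theorem 4 with $\rho=1$, together with (2) and the trivial bound $\mathcal E_n\le1$. ∎

### 5.2. Optimality of the Margin-based Bound

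On a strongly convex set, the $\gamma$-margin SPO loss of EEGT is
$$t\,\ell(\hat c,c)+(1-t)\,\omega(c),\qquad t=\min\{1,\|\hat c\|_2/\gamma\}.$$
Write $R^\gamma$ and $\hat R^\gamma$ for its expected and empirical risks. Suppose that $\|x\|_2$, $\|c\|_2$, $\omega(c)$ and $\mu$ are at most one. Their Theorems 4 and 7 and Example 4 show that, with probability $1-\delta$,
$$\sup_{\|B\|_F\le\beta}\big[R(B)-\hat R^\gamma(B)\big]\lesssim\frac{\beta}{\mu\gamma}\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}n}.$$
The factor $\sqrt d$ enters their proof through the vector contraction inequality of Maurer (2016). The next theorem shows that no other analysis or learning method can avoid it.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $d\ge C$, $0<\mu\le1/2$, $\beta\ge2\gamma>0$ and $\beta/(\mu\gamma)\ge C\sqrt{\log d}$. There are a $\mu$-strongly convex body in $\mathbb R^d$ and a feature dimension $p$ such that, for every $n$ and every learner, some admissible distribution with $\|x\|_2,\|c\|_2\le1$ satisfies*
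$$\mathbb ER(\hat\pi)-\inf_{\|B\|_F\le\beta}R^\gamma(B)\gtrsim\min\Big\{1,\frac{\beta}{\mu\gamma}\sqrt{\frac dn}\Big\}.$$
*For some such distribution, the same lower bound holds for $\mathbb E\sup_{\|B\|_F\le\beta}[R(B)-\hat R^\gamma(B)]$.*

*Proof.* Use the preceding construction with $\kappa=1/2$ and $p=\lfloor\beta^2/(48\mu^2\gamma^2)\rfloor$. For large $C$, we have $p\ge C_0\log d$.

Let $P$ multiply coordinate $d-1$ by $2\mu$ and fix the other coordinates. It does not increase distances, and $P\mathbb B_2\supseteq2\mu\mathbb B_2$. Therefore $PS$ is $\mu$-strongly convex. Its oracle maps $P^{-1}z$ to $Pw^*(z)$ for $z\ne0$. Define
$$B_s':=2\sqrt3\,\mu\gamma\,P^{-1}B_s.$$
Then
$$\|B_s'\|_F^2=12\mu^2\gamma^2(p-1)+3\gamma^2\le\beta^2.$$
Coordinate $d-1$ of every prediction $B_s'\xi_{lj}$ equals $-\gamma$. Hence the margin loss of $B_s'$ equals its SPO loss on these features.

The map $P$ preserves the last coordinate of every decision, so the hypothesis of Lemma 1 still holds with $\Delta=\eta/3$. Since $m\gtrsim dp\gtrsim d\beta^2/(\mu\gamma)^2$, part (b) proves the first claim.

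For the second claim, apply the first to a minimizer $\hat B$ of $\hat R^\gamma$ over $\|B\|_F\le\beta$, and use $\mathbb E\hat R^\gamma(\hat B)\le\inf_{\|B\|_F\le\beta}R^\gamma(B)$. ∎

## 6. Conclusions and Future Directions

The two bounds of EEGT leave very different room for improvement. The ridge-constrained margin bound is optimal over strongly convex sets. The general convex bound improves by a factor $\sqrt d$ on strongly convex sets, and by a factor $d$ on ellipsoids. Type and cotype give a lower bound for every region and determine the rate for zonoids. They cannot determine it in general, because the body in Theorem 5 has nearly the same constants as the ball.

Several questions remain. We have not removed the logarithms in Theorem 3(b), or determined whether the logarithm in Theorem 4 is necessary. The rates for Schatten balls are also left open, since our Poisson representation is specific to coordinatewise norms. Finally, our upper bounds are statistical and do not supply efficient training algorithms.

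## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 1

Give the learner the $n$ pairs $(I,\zeta)$, which determine its sample. Let $\hat s$ be the posterior mean of $s$. Flipping $s_i$ together with all observed signs of index $i$ preserves the joint law, so $\hat s$ is sign-invariant.

The function
$$\psi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)$$
satisfies $t^2/2\le\psi(t)\le t^2$ on $[-1,1]$. Condition on the observed indices, and suppose that $i$ occurs $n_i$ times. The mutual information between $s_i$ and the observations equals $\mathbb E\psi(\hat s_i)$. It is at most $n_i\psi(\epsilon)$, since only those $n_i$ signs are informative and they are independent given $s_i$. Averaging over the indices gives $\mathbb E\hat s_i^2\le2\epsilon^2n/m$.

The learner's expected cost is $\frac\epsilon m\mathbb E\sum_i\hat s_iv_i^T\hat\pi(\xi_i)$. Group the terms by feature vector, and use
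$$\mathbb E\min_{w\in S}Y^Tw=-\tfrac12\mathbb E\,\omega(Y)$$
for symmetric $Y$. The expected cost of $B_s$ is at most $-\epsilon\Delta$. Subtracting proves (a).

By the triangle inequality, the subtracted term in (a) is at most $\frac12\epsilon^2\sqrt{2n/m}$. For the choice of $\epsilon$ in (b), this is at most $\epsilon\Delta/2$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 3

Apply Lemma 1(a) with $m=Np$ and
$$\xi_{lj}=e_l,\qquad v_{lj}=u_j,\qquad B_se_l=\sum_js_{lj}u_j.$$
The first hypothesis allows $\Delta=\theta A/(2N)$. By the second, the excess risk is at least
$$\frac{\epsilon A}{2N}\Big(\theta-\epsilon\sqrt{2n/m}\Big).$$
Taking $\epsilon=\frac\theta2\sqrt{m/(2n)}\le\frac12$ proves the lemma. ∎

### B.2. Proof of Theorem 1

Write $T=T(S)$ and $Q=Q(S)$. Tomczak-Jaegermann (1979) proved that, in a $d$-dimensional normed space, both Gaussian constants are attained up to an absolute factor by sequences of $d$ vectors. We normalize each such sequence so that $\sum_j\omega(y_j)^2=d$.

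*Type.* By equivalence of Gaussian moments, there is a normalized sequence with $\mathbb E\,\omega(\sum_jg_jy_j)\gtrsim T\sqrt d$. Replace each nonzero $y_j$ by $\lceil\omega(y_j)^2\rceil$ copies of $y_j/\omega(y_j)$. This gives $N\le2d$ unit vectors $u_j$, and it does not decrease the variance of the Gaussian coefficient of any $y_j$. The contraction principle gives
$$\mathbb E\,\omega\Big(\sum_jg_ju_j\Big)\ge c_0T\sqrt N$$
for an absolute $c_0>0$.

For sign-invariant $\eta$, conditioning on the $|\eta_j|$ and comparing signs with Gaussians gives
$$\mathbb E\,\omega\Big(\sum_j\eta_ju_j\Big)\le2T\Big(\sum_j\mathbb E\eta_j^2\Big)^{1/2}.\tag{8}$$
Take $\eta_j=g_j\mathbf 1\{|g_j|>t\}$, with $t$ an absolute constant so large that the right side is at most $c_0T\sqrt N/2$. Applying the contraction principle to the remaining bounded coefficients gives
$$t\,\mathbb E\,\omega\Big(\sum_j\sigma_ju_j\Big)\ge c_0T\sqrt N/2.$$
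Together with (8), this verifies the hypotheses of Lemma 3 with $A=2T\sqrt N$ and an absolute $\theta$. Since $n\ge dp\ge Np/2$, we obtain $\mathcal E_n\gtrsim T\sqrt{p/n}$.

*Cotype.* There is a normalized sequence with $\mathbb E\,\omega(\sum_jg_jy_j)\lesssim\sqrt d/Q$. Replace each nonzero $y_j$ by $\lfloor2\omega(y_j)^2\rfloor$ copies of $y_j/\omega(y_j)$. This gives $N\ge d$ unit vectors and at most doubles each variance. Their Gaussian sum therefore has expected norm at most $W=C\sqrt d/Q$, for an absolute $C$.

If $p\ge32W^2$, then Lemma 2 gives
$$\mathcal E_n\gtrsim\min\{1,Q\sqrt{p/n}\}=Q\sqrt{p/n},$$
where we used $Q\le\sqrt d$ and $n\ge dp$. Otherwise $d\le p<32C^2d/Q^2$, so $Q\lesssim1\le T$ and the type bound suffices.

Kwapień's theorem gives the second inequality of the theorem. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 3(a) and the Lower Bound in (b)

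Suppose that $q\ge2$, so that $1\le r\le2$. If $\|c_i\|_r\le1$, then Jensen's inequality in each coordinate gives
$$\mathbb E_\sigma\Big\|\sum_{i\le k}\sigma_ic_i\Big\|_r^r\le\sum_j\Big(\sum_{i\le k}c_{ij}^2\Big)^{r/2}\le k.$$
Comparison with the Euclidean norm also bounds the expected norm by $d^{1/r-1/2}\sqrt k$. Theorem 2 therefore gives
$$\mathfrak R_n\lesssim\min\{d,k\}^{1/r-1/2}k^{-1/2}\asymp\varepsilon_q.$$
For the lower bound, apply Lemma 3 with $N=\lfloor d_q\rfloor$, $u_j=e_j/2$, $A=N^{1/r}$ and $\theta=1$. Its second hypothesis follows from $\|\eta\|_r\le N^{1/r-1/2}\|\eta\|_2$.

Now suppose that $1<q<2$. If $p\ge32r$, set
$$N=\min\big\{d,\lfloor(p/(32r))^{r/2}\rfloor\big\},\qquad u_j=e_j/2,\qquad W=\sqrt r\,N^{1/r}.$$
Lemma 2 applies, because $(\mathbb E|g_1|^r)^{1/r}\le\sqrt r$ and $32W^2\le p$. Since $N\gtrsim_qd_q$, it gives $\mathcal E_n\gtrsim_q\varepsilon_q$. If $p<32r$, then $d_q\lesssim_q1$, and Lemma 3 with $N=A=\theta=1$ suffices. ∎

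### C.2. A Scale-Invariant Covering Bound

Write $\overline y=y/\|y\|_\infty$ for $y\ne0$, and $\overline0=0$.

**Lemma 4.** *Fix $x_1,\dots,x_n\in\mathbb R^p$, $\Lambda\ge1$ and $\delta\in(0,1]$. Consider the arrays $(\overline{Ax_i})_{i\le n}$, where $A\in\mathbb R^{N\times p}$ satisfies $\|Ax_i\|_2\le\Lambda\|Ax_i\|_\infty$ for all $i$. Every set of these arrays that is $\delta$-separated in the maximum norm has log-cardinality*
$$O\big(p\Lambda^2\delta^{-2}\log^2(2nN/\delta)\big).$$

*Proof.* Choose one matrix $A$ for each array in the separated set, and put $\eta=\delta/10$. Let $G\in\mathbb R^{k\times N}$ have independent Gaussian entries of mean zero and variance $1/k$.

A coordinate of $G^TGy-y$ is an average of $k$ independent centered variables with subexponential norm $O(\|y\|_2)$. By Bernstein's inequality, for $0<t\le1$, its absolute value exceeds $t\|y\|_2$ with probability at most $2e^{-c_0kt^2}$. Take $t=\eta/\Lambda$ and a sufficiently large $k\asymp\Lambda^2\eta^{-2}\log(4nN)$. For each $A$, with probability at least $1/2$, the vectors $y_i:=G^TGAx_i$ satisfy
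$$\|y_i-Ax_i\|_\infty\le\eta\|Ax_i\|_\infty\quad\text{for all }i.$$
Fix a $G$ for which this holds for at least half of the chosen matrices. For those matrices, $\|\overline{y_i}-\overline{Ax_i}\|_\infty\le2\eta$.

Take a grid of $O(1/\eta)$ points in $[-1,1]$ that has mesh at most $\eta$ and contains $0$ and $\pm1$. Consider the signs of
$$y_{i\alpha}-t\,y_{i\alpha'}\qquad(i\in[n],\ \alpha,\alpha'\in[N],\ t\text{ in the grid}).$$
They determine whether $y_i=0$, a coordinate of largest modulus, and the sign of that coordinate. They therefore determine $\overline{y_i}$ to within $\eta$. Two of the retained matrices with the same signs would have arrays within $5\eta<\delta$, so their sign patterns are distinct.

These are $m=O(nN^2/\delta)$ linear forms in the $kp$ entries of $GA$. The standard bound on the faces of a hyperplane arrangement allows at most $(2m+1)^{kp}$ sign patterns. Taking logarithms proves the lemma. ∎

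### C.3. Proof of the Upper Bound in Theorem 3(b)

Here $r>2$, and all constants may depend on $r$. Put $V=p\,d_q^{1-2/r}$, and note that $d_q\le V$. We may assume $V\le n$, since $\mathfrak R_n\le1$.

Fix a sample with $\|c_i\|_r\le1$. The oracle is $w^*=-J$, where
$$J(z)_j=\operatorname{sgn}(z_j)\,|z_j|^{r-1}/\|z\|_r^{r-1},\qquad J(0)=0.$$

**Step 1: an exact representation.** Let $\Pi$ be a Poisson process of points $(j,a)\in[d]\times(0,\infty)$, with intensity $ra^{-r-1}da$ for each $j$. The number of points with $a|z_j|>t$ is Poisson with mean $\|z\|_r^r/t^r$. Define
$$Y(z):=\max_{(j,a)\in\Pi}a|z_j|,\qquad\varphi(t):=\operatorname{sgn}(t)(2|t|-1)_+,$$
$$F(z,c):=\sum_{(j,a)\in\Pi}a\,c_j\,\varphi\big(az_j/Y(z)\big),\qquad F(0,c):=0.$$

Let $\|z\|_r=1$, so that $\mathbb P(Y(z)\le t)=e^{-t^{-r}}$. The Mecke formula (Last and Penrose 2018) states that $\mathbb E\sum_{y\in\Pi}f(y,\Pi)$ is the integral of $\mathbb Ef(y,\Pi\cup\{y\})$ against the intensity. Hence
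$$\mathbb EF(z,c)=\sum_jc_j\int_0^\infty\mathbb E\,\varphi\Big(\frac{az_j}{\max\{a|z_j|,Y(z)\}}\Big)\,ra^{-r}\,da.$$
Substituting $t=a|z_j|$ in each nonzero term gives
$$\mathbb EF(z,c)=\vartheta\,c^TJ(z),\qquad\vartheta:=\int_0^\infty\mathbb E\,\varphi\Big(\frac t{\max\{t,Y(z)\}}\Big)\,rt^{-r}\,dt.\tag{9}$$
The constant $\vartheta$ is positive and depends only on $r$. It is finite because the inner expectation is at most $e^{-(2t)^{-r}}$. The same estimate gives the absolute convergence needed above. By scale invariance, the identity in (9) holds for every $z$.

We also need a moment bound. For $z\ne0$, let $K(z)$ count the points with $a|z_j|>Y(z)/2$. The values $(a|z_j|/\|z\|_r)^{-r}$ form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Thus $K(z)=\#\{l:\Gamma_l<2^r\Gamma_1\}$ is geometric with mean $2^r$. Since $r>2$, for $\|c\|_r\le1$ we have
$$|F(z,c)|\le Y(c)K(z),\qquad\mathbb EY(c)^2=O(1),\qquad\mathbb EK(z)^4=O(1).\tag{10}$$

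**Step 2: few points matter for a given predictor.** Fix $B$ and let
$$\tau_j:=\sup\{|z_j|^r:z\in\operatorname{range}(B),\ \|z\|_r\le1\}.$$
We claim that $\sum_j\tau_j\le d_q$. The bound by $d$ is immediate.

For the other bound, let $1\le k\le p$ be the rank of $B$; rank zero is trivial. By Lewis (1978), the range of $B$ is also the range of a $d\times k$ matrix whose rows $b_j$ satisfy
$$\sum_j\|b_j\|_2^{r-2}b_jb_j^T=I_k.$$
Taking traces gives $\sum_j\|b_j\|_2^r=k$. If $z_j=b_j^Tx$, then Hölder's inequality gives
$$\|x\|_2^2=\sum_j\|b_j\|_2^{r-2}z_j^2\le k^{1-2/r}\|z\|_r^2.$$
Hence $\tau_j\le\|b_j\|_2^rk^{r/2-1}$, and $\sum_j\tau_j\le p^{r/2}$ as claimed.

Set $L=8\log n$, $t_0=L^{-1/r}$ and
$$\Pi_B:=\{(j,a)\in\Pi:a\tau_j^{1/r}>t_0/2\}.$$
For a sufficiently large constant $C$, call $B$ *good* if the following conditions hold. In (ii)–(iv), $z$ ranges over the vectors $Bx_i/\|Bx_i\|_r$ with $Bx_i\ne0$.

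- (i) $|\Pi_B|\le CLd_q$.
- (ii) At most $CL$ points of $\Pi$ have $a|z_j|>t_0/2$.
- (iii) $\sum_{(j,a)\in\Pi_B}\min\{1,(az_j/t_0)^2\}\le CLd_q^{1-2/r}$.
- (iv) $Y(z)\ge t_0$.

The counts in (i) and (ii) have means $2^rL\sum_j\tau_j$ and $2^rL$. The sum in (iii) has mean at most
$$\sum_{j:\tau_j>0}\frac{z_j^2}{t_0^2}\int_{t_0/(2\tau_j^{1/r})}^\infty ra^{1-r}\,da=\frac{r2^{r-2}}{r-2}\,L\sum_jz_j^2\tau_j^{1-2/r}=O\big(Ld_q^{1-2/r}\big),$$
by Hölder's inequality.

Each of these three variables is a sum $X$ over $\Pi$ of a fixed $[0,1]$-valued function. The exponential formula for Poisson processes gives $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\mathbb P(X>2\mathbb EX+L)\le e^{-L}$. For each $z$, condition (iv) fails with probability $e^{-L}$. Thus each fixed $B$ fails to be good with probability at most $4n^{-7}$.

By (10) and Hölder's inequality,
$$\mathbb E\big[|F(Bx_i,c_i)|\,\mathbf 1\{B\text{ is not good}\}\big]=O(1/n)$$
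uniformly in $B$ and $i$. The zero matrix is always good. We apply (9) for each $B$, discard this error, and move the supremum inside the expectation over $\Pi$. This gives
$$\vartheta\,\mathbb E_\sigma\sup_B\frac1n\sum_i\sigma_ic_i^TJ(Bx_i)\le O(1/n)+\mathbb E_\Pi\mathbb E_\sigma\sup_{B\text{ good}}\frac1n\sum_i\sigma_iF(Bx_i,c_i).\tag{11}$$

**Step 3: covering the good predictors.** Fix $\Pi$. For a good $B$, list the points of $\Pi_B$ as $(j_\alpha,a_\alpha)$. Let row $\alpha$ of $A$ be $a_\alpha$ times row $j_\alpha$ of $B$, and pad $A$ with zeros to $N=\lceil CLd_q\rceil$ rows.

By (iv), each point outside $\Pi_B$ satisfies $a|z_j|\le t_0/2\le Y(z)/2$. It neither attains the maximum nor contributes to $F$. Therefore
$$F(Bx_i,c_i)=\sum_\alpha a_\alpha c_{ij_\alpha}\,\varphi\big((\overline{Ax_i})_\alpha\big).\tag{12}$$
By (ii) and (iv), at most $CL$ of the values of $\varphi$ are nonzero. By (iii) and (iv), $A$ satisfies the hypothesis of Lemma 4 with $\Lambda^2=CLd_q^{1-2/r}$.

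To count the possible coefficients in (12), let
$$\Pi_0:=\{(j,a)\in\Pi:a\max_i|c_{ij}|>1/n\}.$$
This set does not depend on $B$, and $\mathbb E|\Pi_0|\le n^{r+1}$. Set to zero the coefficients of all points outside $\Pi_0$. This changes (12) by at most $CL/n$, and leaves at most $(1+|\Pi_0|)^N$ possible coefficient arrays. Let $\mathcal F\subset\mathbb R^n$ be the set of modified value vectors of good matrices, and put $M^2=\frac1n\sum_iY(c_i)^2$.

Every coefficient for sample $i$ has modulus at most $Y(c_i)$. Thus $\mathcal F$ lies in the ball of radius $CLM$ for the norm $\|\cdot\|_2/\sqrt n$.

Suppose that two good matrices have the same coefficient array, and that their arrays $(\overline{Ax_i})_i$ are within $\delta$ in the maximum norm. The function $\varphi$ is 2-Lipschitz, and at most $2CL$ terms are active for each sample. Their value vectors are therefore within $4CLM\delta$. Applying Lemma 4 separately for each coefficient array gives, for $1/n\le\delta\le1$,
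$$\log\mathcal N(4CLM\delta)\le N\log(1+|\Pi_0|)+O(p\Lambda^2L^2/\delta^2).$$
Here we used $d_q\le n$ to bound the logarithm in Lemma 4 by $O(L)$.

By (3), the Rademacher average of $\mathcal F$ is at most a constant times
$$LM\left(\frac1n+\frac{\sqrt{N\log(1+|\Pi_0|)}+\sqrt p\,\Lambda L^2}{\sqrt n}\right).$$
We have $\mathbb EM^2=O(1)$ by (10), and $\mathbb E\log(1+|\Pi_0|)=O(L)$ by Jensen's inequality. By the Cauchy–Schwarz inequality, the right side of (11) is therefore
$$O\left(\frac{L^2\sqrt{d_q}+L^{7/2}\sqrt V}{\sqrt n}\right)=O\Big(\sqrt{V/n}\,\log^4n\Big).$$
This holds for every sample, which completes the proof. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 4

Theorems 3(a) and 7 of EEGT give $\|w^*(z)-w^*(z')\|_2\le\|z-z'\|_2/\mu$ for unit vectors $z,z'$. For a standard Gaussian vector $g\in\mathbb R^d$, let
$$\psi(z,z'):=\mathbb P\big(\mathbf 1\{g^Tz>0\}\ne\mathbf 1\{g^Tz'>0\}\big).$$
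If both vectors are nonzero, this is their angle divided by $\pi$. If exactly one is zero, it equals $1/2$.

Put $K=2+\pi\rho/\mu$. By scale invariance of the oracle, $|\ell(z,c)-\ell(z',c)|\le\min\{1,K\psi(z,z')\}$ for all $z,z'$. Hence
$$\frac1n\sum_i\big(\ell(Bx_i,c_i)-\ell(B'x_i,c_i)\big)^2\le\frac Kn\sum_i\psi(Bx_i,B'x_i).$$

The average of $\psi$ on the right is the probability that the half-spaces of $\mathbb R^{d\times p}$ with normals $B$ and $B'$ disagree at $gx_I^T$, where $I$ is uniform on $[n]$. These half-spaces have VC dimension $dp$. By Haussler's bound, the loss vectors satisfy
$$\log\mathcal N(t)\le dp\log(CK/t^2),\qquad0<t\le1.$$
Substituting into (3) with $\delta=0$ and $b=1$ proves the theorem. ∎
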